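# On the Global Nonsmooth Geometry of the Optimal Value Function of Pendulum Swing-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Yang proved that the optimal value function of infinite-horizon pendulum swing-up fails to be $C^1$ at the hanging equilibrium. Their computations suggested a spiral of such states and, under a torque bound, a discontinuity. We describe the global structure of the nonsmooth set, with or without a torque bound, assuming only that the hanging state can be swung up at finite cost. The value function is locally Lipschitz and piecewise analytic, so the conjectured discontinuity does not occur. Neighboring optimal basins are separated by exactly one simple curve of nonsmooth states, which passes through the hanging state and is unbounded at both ends. The closure of the nonsmooth set is a locally finite graph with no cycles and no bounded components. Under an explicit light-damping condition, the curve winds arbitrarily many times as the control weight grows, and the graph has branch points for an unbounded open set of weights. Finally, we give an optimality certificate for semiconcave candidates that is necessary and sufficient.

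## 1 Introduction

Swinging up a pendulum is a standard test for nonlinear controllers and learning algorithms, and many methods pass it. Much less is known about the best way to do it. Han and Yang (2024, Theorem 1) showed by symmetry that the optimal value function is not $C^1$ at the hanging position. The rest of their picture is numerical: one smooth sheet for each upright position, with adjacent sheets meeting along a spiral. This paper asks how much of that picture is true in general.

**Problem Setup.** After dividing the torque by $ml^2$, the dynamics of $x=(\theta,v)$ read
$$\dot x=f(x,u):=(v,\ a\sin\theta-\beta v+u),\qquad |u|\le\bar u. \tag{1}$$
Here $a=g/l>0$, the damping is $\beta\ge0$, and $\bar u\in(0,\infty]$. The case $\bar u=\infty$ means no saturation. For $q_1,q_2,r>0$, put
$$J^*(x)=\inf_u\int_0^\infty c(x(t),u(t))\,dt,\qquad c=\ell(x)+ru^2,\qquad \ell=2q_1(1-\cos\theta)+q_2v^2. \tag{2}$$
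The infimum is over locally square-integrable controls. We will see that finite-cost trajectories converge to an upright position and that optimal controls are continuous. Thus (2) is the value function of Han and Yang.

We call the upright states $e_k=(2\pi k,0)$ *targets* and write $x_{\rm B}=(\pi,0)$. The problem is invariant under $2\pi$-translation in $\theta$ and under the reflection $\sigma(x)=2x_{\rm B}-x$, $u\mapsto-u$. The *cylinder* is the plane modulo these translations. The energy and the Hamiltonian are
$$E=\tfrac12v^2+a\cos\theta,\qquad H(x,p)=\min_{|u|\le\bar u}\{c(x,u)+p\cdot f(x,u)\}.$$
Along trajectories, $\dot E=uv-\beta v^2$.

**Assumption 1 (Swing-up Is Possible).** $J^*(x_{\rm B})<\infty$.

This holds whenever $2\beta\sqrt a<\bar u$ (Appendix A.3), and hence always without saturation.

### 1.1 Related Work

**Optimal Swing-up.** Holzhüter (2004), Osinga and Hauser (2006), and Han and Yang (2024) compute pendulum value functions by integrating Pontryagin's minimum principle (PMP) backward from the target. To our knowledge, the global structure seen in these computations has not been proved.

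**Regularity of Value Functions.** Semiconcavity via smooth upper supports is classical (Cannarsa and Sinestrari, 2004). So is the use of subanalytic sets in control (Brunovský, 1980; Trélat, 2000). We use both ideas, together with the local solution of Lukes (1969) and a switching bound of the kind found by Sussmann (1982). For exit-time problems, Cannarsa, Mazzola and Nguyen (2024) prove rectifiability and propagation of singularities.

**Topology of Cut Loci.** Myers (1935) showed that the cut locus on an analytic sphere is a tree, and this is the model for our main theorem. Cannarsa, Cheng and Fathi (2021) determine the homotopy type of singular sets for Tonelli Hamiltonians. Those results do not apply to (1), whose Hamiltonian is affine in $p_1$. Moreover, saturation allows distinct extremals to share an arc. Exchanging pieces of minimizers that meet in the phase plane is familiar from second-order variational problems (Leizarowitz and Mizel, 1989).

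**Certificates.** The optimality certificate of Han and Yang assumes a chain of $C^1$ sheets, a crossing condition on every admissible trajectory, and attainability. Liu (2026) bounds the relative error of a smooth candidate by its relative Hamilton–Jacobi–Bellman (HJB) residual.

### 1.2 Contributions

All results below use Assumption 1. We first show that $J^*$ is locally semiconcave and subanalytic (Theorem 1), which disproves the discontinuity conjecture of Han and Yang. Our main result (Theorem 2) extends their single nonsmooth state to one complete curve and constrains all of the remaining nonsmooth set.

We then bound the winding of this curve from below (Theorem 3). For light damping, we show that the nonsmooth set can have additional branches (Theorem 4), so the graph in Theorem 2 cannot in general be replaced by the curve alone. Last, we give a certificate that remains valid at branch points (Theorem 5).

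**Limitations.** We do not decide whether branches occur at the particular weights used by Han and Yang. We also leave open whether the closure of the nonsmooth set is connected on the cylinder. The topological arguments are specific to two state dimensions.

## 2 Global Structure of the Nonsmooth Set

Let $\Sigma$ be the set where $J^*$ is not differentiable. A *locally finite graph* is a closed union of points and analytic arcs joining them, only finitely many of which meet any compact set. A *proper line* is a closed subset of the plane homeomorphic to $\mathbb R$. A function is *locally semiconcave* if, locally, it becomes concave after subtracting some $C|x|^2$.

**Theorem 1 (Regularity of the Optimal Value Function).** *Under Assumption 1, $J^*$ is finite, locally semiconcave and subanalytic on $\mathbb R^2$. In particular, it is locally Lipschitz, and it is analytic outside a locally finite graph. Every state has an optimal control, and $x\in\Sigma$ if and only if $x$ has more than one.*

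Appendix A contains the proof. The reason for continuity is that every optimal trajectory enters a region where $J^*$ is analytic. Replaying its control from a nearby state respects the torque bound and reaches the same region. Even without Assumption 1, the proof shows that $J^*$ is continuous as a map into $[0,\infty]$.

### 2.1 The Nonsmooth Curve

Let $U_k$ be the set of states all of whose optimal trajectories converge to $e_k$, and define
$$\Gamma=\overline{U_0}\cap\overline{U_1}.$$

**Theorem 2 (Global Nonsmooth Geometry).** *Under Assumption 1, the following hold.*

*(i) The optimal trajectories from any state converge to one target or to two adjacent targets.*

*(ii) $\Gamma$ is a piecewise analytic proper line. It contains $x_{\rm B}$, is invariant under $\sigma$, and has $v\to+\infty$ at one end and $v\to-\infty$ at the other. From each point of $\Gamma$, both $e_0$ and $e_1$ are optimal targets, so $\Gamma\subset\Sigma$. If $\bar u=\infty$, no other state has this property. If $\bar u<\infty$, any other such states form finite trees attached to $\Gamma$, made of trajectories with $|u|=\bar u$.*

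*(iii) $\overline\Sigma$ is a locally finite graph with no cycles and no bounded components. The only proper lines in it are the $2\pi$-translates of $\Gamma$. The components of its complement are the sets $U_k\setminus\overline\Sigma$, and $J^*$ is $C^1$ on them.*

*(iv) If $\bar u<\infty$, the graph is finite on the cylinder, with finitely many unbounded edges. Above some energy, it consists exactly of finitely many half-trajectories of (1) with $u=-\bar u\operatorname{sgn}v$. These include the two ends of $\Gamma$.*

We prove this in Appendix B. The starting point is that optimal trajectories may split but never merge. Two of them from the same state therefore form a simple loop on the cylinder, and such a loop winds around it at most once.

### 2.2 Spirals and Branches

The point $x_{\rm B}$ divides $\Gamma$ into two *arms*. For an optimal trajectory from $x_{\rm B}$, let $N$ count its *reversals*: the times $t>0$ with $v(t)=0$ before $\theta$ first leaves $(0,2\pi)$. We say the damping is *light* if
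$$\beta<2\sqrt a\qquad\text{and}\qquad 4\beta\sqrt a<\bar u. \tag{3}$$
This implies Assumption 1. It holds for the pendulum of Han and Yang, where $a=9.8$, $\beta=0.1$ and $\bar u\in\{2,\infty\}$.

**Theorem 3 (Winding of the Nonsmooth Curve).** *Under Assumption 1, $N$ is finite for every optimal trajectory from $x_{\rm B}$. If $N\ge3$, each arm of $\Gamma$ contains an arc that makes $N-2$ clockwise half-turns about $x_{\rm B}$ when traversed outward. Moreover:*

*(i) If $\bar u<\infty$, then $N\ge a/(\pi\bar u)-1/2$.*

*(ii) Under (3), $N\to\infty$ as $r\to\infty$ with the other parameters fixed, for any choice of optimal trajectories.*

As Appendix C shows, an optimal swing-up and its reflection form a double spiral, which $\Gamma$ must follow. When the optimal number of swings changes, the geometry at $x_{\rm B}$ changes too.

**Theorem 4 (Branch Points).** *Assume (3), and fix all parameters except $r$.*

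*(i) There are arbitrarily large $r$ for which $x_{\rm B}$ has at least four optimal controls and is a vertex of $\overline\Sigma$ of degree at least four.*

*(ii) For all $r$ in an unbounded open set, $\overline\Sigma$ has a vertex of degree at least three from which two distinct optimal trajectories converge to the same target. Near this vertex, $J^*$ is not the minimum of two $C^1$ functions.*

See Appendix D for the proof. For these weights, the description by one $C^1$ sheet per target is false.

## 3 A Necessary and Sufficient Certificate

Theorem 1 identifies a class of candidates that always contains $J^*$.

**Theorem 5 (Certificate for a Semiconcave Value Function).** *Let Assumption 1 hold and let $0\le\epsilon<1$. Suppose $J:\mathbb R^2\to[0,\infty)$ is locally semiconcave, vanishes at the targets, and satisfies*
$$|H(x,\nabla J(x))|\le\epsilon\,\ell(x)\quad\text{for almost every }x. \tag{4}$$
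*Then $(1-\epsilon)J^*\le J\le(1+\epsilon)J^*$. Conversely, $J^*$ satisfies these hypotheses with $\epsilon=0$.*

This is a nonsmooth version of the bound of Liu (2026). Its proof, in Appendix E, uses the sample-and-hold method of Clarke et al. (1997). It requires no arrangement of sheets, crossing condition, attainability, or estimate of the optimal arrival time.

## 4 Conclusion

Whenever swing-up is possible, the hanging state lies on a single unbounded curve that separates two optimal basins, and the value function is locally Lipschitz across it. For light damping and expensive control, this curve is a spiral with many turns. Numerical methods in that regime must also allow for nonsmooth branches off the curve.

## Appendix A. Proof of Theorem 1

We solve the problem near the targets, transport that solution backward with the PMP, and show that the transport preserves subanalyticity.

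### A.1 Existence and the Local Solution

Put $s=\sin(\theta/2)$, so that $\ell=4q_1s^2+q_2v^2$. We have $|\dot s|\le|v|/2$ and $|\dot v|\le2a|s|+\beta|v|+|u|$. The remaining cost therefore controls the squared $H^1(t,\infty)$ norms of $s$ and $v$, which gives
$$\ell(x(t))\le C\int_t^\infty c. \tag{A1}$$
In particular, every finite-cost trajectory converges to a target.

Controls of bounded cost are bounded in $L^2$. If controls converge weakly and initial states converge, the trajectories converge locally uniformly and the cost is lower semicontinuous. Hence $J^*$ is lower semicontinuous, and the infimum is attained wherever it is finite.

The PMP system is
$$\dot x=f(x,u),\quad \dot p_1=-2q_1\sin\theta-ap_2\cos\theta,\quad \dot p_2=-2q_2v-p_1+\beta p_2,\quad u=\operatorname{clip}\Big(-\frac{p_2}{2r}\Big), \tag{A2}$$
where clip is the projection onto $[-\bar u,\bar u]$. This vector field is locally Lipschitz with linear growth, and it conserves $H$.

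We use the following theorem of Lukes (1969). An unconstrained analytic regulator with stabilizable linearization and positive definite leading quadratic cost has an analytic HJB solution $S$ near the equilibrium. This solution has a nondegenerate minimum of value zero there, and its feedback is locally asymptotically stabilizing.

The theorem applies at $e_0$, where the feedback $u_S=-\partial_vS/(2r)$ is locally unsaturated. The graph of $\nabla S$ is the local stable manifold of the hyperbolic equilibrium $(e_0,0)$ of (A2). Thus $S$ and $\nabla S$ also depend continuously on $r$.

For $x$ close to $e_0$, (A1) confines every trajectory of cost at most $S(x)$ to the domain of $S$. There $c+\dot S=r(u-u_S)^2$. Integrating shows that $J^*(x)=S(x)$ and that $u_S$ gives the only optimal control.

Since $\ell\le CJ^*$, for small $\eta>0$ the set $\{J^*\le\eta\}$ is a union of small closed discs $B_k$ around the targets, near which this description holds. Outside $\{J^*<\eta/2\}$ we have $\ell\ge c_0>0$. Every optimal trajectory consequently satisfies
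$$J^*(x(T))<\eta/2\qquad\text{for }T>J^*(x(0))/c_0. \tag{A3}$$
The constants can be chosen locally uniformly in $r$.

### A.2 Costates

Apply the PMP on $[0,T]$, with $T$ as in (A3), a free endpoint, and the locally smooth terminal cost $J^*$. It shows that every optimal trajectory solves (A2) with a costate satisfying $p(t)=\nabla J^*(x(t))$ for all large $t$. This costate is determined by any tail of the trajectory, and $H(x,p)=0$.

Let $P(x)$ be the set of initial values of these costates. By uniqueness for (A2), it is in bijection with the optimal trajectories from $x$. A nonconstant optimal trajectory never reaches a target, because $(e_k,0)$ is an equilibrium. Hence $J^*$ strictly decreases along it, and it is injective on the cylinder.

**Lemma A1 (No Merging).** *If two optimal trajectories meet on the cylinder, they agree backward from the meeting point until one of them reaches its initial state. If two distinct optimal trajectories agree on $[0,t]$ with $t>0$, then $|u|=\bar u$ on $[0,t]$.*

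*Proof.* Translate so that the trajectories meet in the plane. The past of the first followed by the future of the second is optimal. It has the same tail as the second, and hence the same costate at the meeting point. Backward uniqueness for (A2) gives the first claim.

For the second, suppose $|u|<\bar u$ on a subinterval. There the common trajectory determines $p_2=-2ru$, and then $p_1$ through (A2). The two solutions would be identical. ∎

### A.3 Finiteness and Semiconcavity

Fix an optimal control $u$ from $x$, with initial costate $p$, and take $T$ as in (A3). Let $x_y$ be the trajectory of the same control from $y$, and put
$$\phi(y)=\int_0^Tc(x_y,u)\,dt+J^*(x_y(T)).$$
Near $x$, this function is smooth and satisfies $\phi\ge J^*$, $\phi(x)=J^*(x)$ and $\nabla\phi(x)=p$. Thus $\{J^*<\infty\}$ is open and $J^*$ is upper semicontinuous. Together with A.1, this proves continuity into $[0,\infty]$.

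Under the feedback $u=-\operatorname{clip}(v)$, LaSalle's principle applied to $E$ shows that every trajectory on the cylinder approaches the upright or the hanging state. By Assumption 1, it enters $\{J^*<\infty\}$. So $J^*$ is finite everywhere.

For $x$ in a compact set, one $T$ suffices. The first two $x$-derivatives of $f$ are bounded independently of $u$, and $v$ is bounded by (A1). The functions $\phi$ therefore have uniformly bounded first and second derivatives on balls of a uniform radius. On these balls,
$$J^*(y)\le J^*(x)+p\cdot(y-x)+C|y-x|^2\qquad(p\in P(x)). \tag{A4}$$
This proves local semiconcavity.

**A test trajectory.** For $\kappa>0$, reverse in time the fall of a pendulum with damping $\kappa$ from $e_0$ to $x_{\rm B}$. This gives a solution of $\ddot\theta=a\sin\theta+\kappa\dot\theta$ that tends to $x_{\rm B}$ as $t\to-\infty$ and exponentially to $e_0$ as $t\to\infty$. It solves (1) with
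$$u=(\beta+\kappa)v,\qquad |v|\le2\sqrt a,\qquad \int_{\mathbb R}v^2=2a/\kappa. \tag{A5}$$
A cubic polynomial $\theta(t)$ joins $x_{\rm B}$ in unit time to a sufficiently early point of this solution, with arbitrarily small $u$ and $v$. Taking $\kappa$ small verifies Assumption 1 when $2\beta\sqrt a<\bar u$.

### A.4 Subanalyticity

**Lemma A2 (Bounded Switching).** *Solutions of (A2) on $[0,T]$ that stay in a fixed compact set can be divided into a uniformly bounded number of intervals, on each of which one of the formulas $u=\bar u$, $u=-\bar u$, $u=-p_2/(2r)$ holds throughout.*

*Proof.* First consider a linear system
$$\dot y_j=y_{j+1}+\sum_{i\le j}a_{ji}(t)y_i\quad(0\le j<n),\qquad y_n:=0, \tag{A6}$$
with measurable coefficients bounded by $A$. We claim that on intervals shorter than some $\delta(n,A)>0$, either $y\equiv0$ or $y_0$ has at most $n-1$ zeros.

This is clear for $n=1$. For $n>1$, let $w$ be the solution with initial value $(1,0,\dots,0)$. On a short interval, $w_0\ge1/2$ and $|w|\le2$. The functions $\tilde y_j=y_j-w_jy_0/w_0$ satisfy
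$$\Big(\frac{y_0}{w_0}\Big)'=\frac{\tilde y_1}{w_0},\qquad \tilde y_j'=\tilde y_{j+1}+\sum_{1\le i\le j}a_{ji}\tilde y_i-\frac{w_j}{w_0}\tilde y_1\quad(1\le j<n).$$
If $y_0$ has $n$ zeros, Rolle's theorem gives $n-1$ zeros of $\tilde y_1$. By induction $\tilde y\equiv0$. Then $y$ is a constant multiple of $w$, and that multiple is zero.

Now let $\bar u<\infty$, and let $Z$ be the unsaturated analytic vector field. Near a switching hyperplane $h:=\pm p_2/(2r)-\bar u=0$, the field (A2) equals $Z\pm\max(h,0)\partial_v$. Put $h_j=Z^jh$. The ring of analytic germs is Noetherian, so near each point of the hyperplane we have $h_n=\sum_{j<n}c_jh_j$ for some $n$ and analytic $c_j$.

Along a solution, $\max(h,0)$ is a bounded measurable multiple of $h$. The functions $y_j=h_j(x(t),p(t))$, $j<n$, therefore satisfy a system (A6) with uniformly bounded coefficients. Cover the compact set by finitely many neighborhoods that are of this kind or miss both hyperplanes. Since speeds are bounded, each solution stays in one of them on every time interval of some fixed length. The claim now gives the lemma. ∎

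We use standard facts about the structure $\mathbb R_{\rm an}$ of restricted analytic functions (van den Dries and Miller, 1996). Its definable sets are subanalytic and are closed under first-order operations. They admit finite analytic cell decompositions, compatible with any given definable function. They are also triangulable and locally conical, and nonempty ones satisfy $\dim(\overline A\setminus A)<\dim A$.

Fix a compact box $Q$ and a time $T$ valid in (A3) throughout $Q$. By (A1), the optimal trajectories from $Q$ lie at time $T$ in a finite union $B$ of discs $B_k$. For $z\in B$, solve (A2) backward for time $T$ from $(z,\nabla J^*(z))$. Call the resulting point $(X(z),\Pi(z))$, and let $I(z)$ be the accumulated cost plus $J^*(z)$.

These maps are continuous. They are also definable: by Lemma A2, their graphs are described by finitely many switching patterns, the switching times, and inequalities along three analytic flows on compact sets. For $x\in Q$, Section A.2 gives
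$$J^*(x)=\min_{X(z)=x}I(z),\qquad P(x)=\{\Pi(z):X(z)=x,\ I(z)=J^*(x)\}. \tag{A7}$$
Thus $J^*$ is subanalytic, and $P$ is locally bounded with a closed subanalytic graph.

If $J^*$ is differentiable at $x$, then (A4) forces $P(x)=\{\nabla J^*(x)\}$. Conversely, if $P(x)=\{p\}$, then $P(y)$ shrinks to $p$ as $y\to x$. Applying (A4) at both $x$ and $y$ proves differentiability at $x$. ∎

## Appendix B. Proof of Theorem 2

We first study the states with two optimal targets, then the rest of $\Sigma$, and finally large velocities.

By Theorem 1 and Rademacher's theorem, $\Sigma$ is subanalytic and has measure zero. Hence $\overline\Sigma$ is a locally finite graph and $\overline\Sigma\setminus\Sigma$ is discrete. Off $\Sigma$, the map $P$ is single-valued and continuous, so $J^*$ is $C^1$ off $\overline\Sigma$.

Let $\Omega_k$ be the set of states with at least one optimal trajectory to $e_k$. In (A7), this corresponds to a minimizer $z\in B_k$. The $\Omega_k$ thus form a locally finite cover by closed subanalytic sets, and each $U_k$ is open. Concatenation gives:
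$$\text{if an optimal trajectory from }x\text{ meets }\Omega_k,\text{ then }x\in\Omega_k. \tag{B1}$$
The same statement holds with $\Sigma$ in place of $\Omega_k$.

**Adjacent targets.** Take optimal trajectories from one state to $e_k$ and $e_j$, with $k\ne j$. By Lemma A1 and the strict decrease of $J^*$, they meet on the cylinder only in a common initial segment. Remove that segment except for its last point, and add their common limit on the cylinder. The result is a simple closed curve with winding number $\pm(k-j)$. A simple closed curve on a cylinder has winding number $0$ or $\pm1$, which proves (i).

If $x_{\rm B}\in\Omega_k$, reflection gives $x_{\rm B}\in\Omega_{1-k}$. By (i), $x_{\rm B}$ belongs to
$$M:=\Omega_0\cap\Omega_1\subset\Sigma.$$
The set $M$ is a nowhere dense, locally finite graph, and $\sigma M=M$.

**The set $M$ is a tree.** Put $\Omega^-=\bigcup_{k\le0}\Omega_k$ and $\Omega^+=\bigcup_{k\ge1}\Omega_k$. These closed sets cover the plane, and their intersection is $M$ by (i). Each is connected: optimal trajectories join the points of $\Omega_k$ to $e_k$ within $\Omega_k$, and translates of $x_{\rm B}$ link consecutive $\Omega_k$.

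The plane is *unicoherent*: two closed connected sets that cover it have connected intersection (Kuratowski, 1968). Therefore $M$ is connected.

The sets $O^\pm=\Omega^\pm\setminus M$ are open and unbounded. By (B1), optimal trajectories starting in either one stay in it, so the same paths show that each is connected. They are thus the two components of $\mathbb R^2\setminus M$. A cycle in $M$ would create a bounded component, so $M$ is a tree. It is unbounded, since otherwise the exterior of a large disc would connect $O^-$ to $O^+$.

**The line in $M$.** By König's lemma, $M$ contains a ray going to infinity. Along it $|v|\to\infty$. Otherwise infinitely many translates of $M$ would meet one compact set, contradicting local finiteness of the $\Omega_k$. Along the reflected ray, $v$ tends to the opposite infinity. Hence $M$ contains a proper line $L$ with $v\to+\infty$ at one end and $v\to-\infty$ at the other.

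A further ray attached to $L$ would, together with $L$, cut the plane into three regions. Each would contain points outside $M$, which is impossible. So $M$ consists of $L$ with finite trees attached, and $L$ is its only proper line. It follows that $\sigma L=L$. Since $\sigma$ exchanges the ends of $L$, it fixes a point of $L$, and that point is $x_{\rm B}$.

By the Jordan curve theorem, $L$ has two sides and is the boundary of each. The sets $O^-$ and $O^+$ lie on opposite sides and are dense in them. Near $M$ they coincide with $U_0$ and $U_1$. Therefore $L=\overline{U_0}\cap\overline{U_1}=\Gamma$.

Let $x\in M\setminus\Gamma$, say on the side of $e_0$. An optimal trajectory from $x$ to $e_1$ first meets $\Gamma$ at a time $t>0$. Until then it lies in $\Omega_1\setminus O^+=M$. At time $t$ it also has an optimal continuation to $e_0$. By Lemma A1, $|u|=\bar u$ on $[0,t]$, which is impossible if $\bar u=\infty$. This proves (ii).

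**The complement of $\overline\Sigma$.** An optimal trajectory starting outside $\Sigma$ never meets $\Sigma$. If it meets a point $y\in\overline\Sigma\setminus\Sigma$, its initial state lies on the projection of the backward solution of (A2) through $(y,\nabla J^*(y))$. These countably many $C^1$ curves have measure zero.

So every component of $\mathbb R^2\setminus\overline\Sigma$ contains an entire optimal trajectory, and hence a target. The disjoint open sets $U_k\setminus\overline\Sigma$ cover this complement and contain one target each. They are therefore its components.

**Cycles and other lines.** Suppose $\Lambda\subset\overline\Sigma$ is a cycle, or a proper line other than a translate of $\Gamma$. The translates are disjoint and locally finite, so some $y\in\Lambda$ lies on none of them.

Either $y$ lies in some $U_k$, or it lies in a translate of $M\setminus\Gamma$. In both cases, a small disc about $y$, with $\overline\Sigma$ removed, lies in a single $U_k$. That set meets both sides of $\Lambda$, contradicting the connectedness of $U_k\setminus\overline\Sigma$.

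**Bounded components.** A bounded component of $\overline\Sigma$ would be a finite tree containing a point $y\in\Sigma$. Surround it by a Jordan curve disjoint from $\overline\Sigma$. The optimal trajectories from this curve depend continuously on their initial states and avoid $\Sigma$. By (A3), they carry the curve into one disc $B_k$, which also avoids $\Sigma$. The curve is then contractible in $\mathbb R^2\setminus\{y\}$, although it surrounds $y$. This contradiction proves (iii).

**Large velocities.** Let $\bar u<\infty$. Along an optimal trajectory with $v>0$, put $\lambda=p_2/v$. From (A2) and $H=0$,
$$\dot\lambda=\beta\lambda-q_2+\frac{2q_1(1-\cos\theta)+ru^2}{v^2}.$$
Choose $v_0>0$ so that the fraction is at most $q_2/2$ for $v\ge v_0$. Start above $v_0$, and let $s$ be the first time at which $v=v_0$. Since $P$ is periodic and locally bounded, $|\lambda(s)|\le C$. Hence
$$\lambda(0)\ge-Ce^{-\beta s}+\frac{q_2}2\int_0^se^{-\beta t}\,dt.$$
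Because $|\dot v|\le a+\beta|v|+\bar u$, the time $s$ tends to infinity with $v(0)$, uniformly in $\theta(0)$. For large $v(0)$, therefore, $\lambda(0)$ is bounded below by a positive constant and $p_2(0)>2r\bar u$.

By reflection, there is $E_1>a$ such that every optimal control equals $-\bar u\operatorname{sgn}v$ on $\{E\ge E_1\}$. This braking flow reaches $\{E=E_1\}$ transversally. A state of higher energy lies in $\Sigma$ exactly when its arrival point does. The subanalytic set $\Sigma\cap\{E=E_1\}$ contains no arc, since the backward flow of an arc has interior. It is thus finite on the cylinder. As $\{E\le E_1\}$ is compact on the cylinder, (iv) follows. ∎

## Appendix C. Proof of Theorem 3

We show that the swings grow, trap $\Gamma$ between them, and then estimate their number. Let $\gamma$ be optimal from $x_{\rm B}$. In the first two steps we move the origin to $x_{\rm B}$, so that $\sigma\gamma=-\gamma$.

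**Growing swings.** Where $v=0$, the identity $H=0$ reads $c+p_2\dot v=0$, so $\dot v\ne0$. Reversals are therefore isolated, and we list them as $0=t_0<t_1<t_2<\cdots$, with $t_0$ the initial time. The $j$th *swing* $\gamma([t_{j-1},t_j])$ is a graph over the horizontal axis, and successive swings lie in opposite half-planes.

The curves $\gamma$ and $-\gamma$ meet only at the origin. Indeed, $\gamma(s)=-\gamma(t)$ forces $s=t$ by comparing values of $J^*$, and then $\gamma(t)=0$.

We claim that reversals occur on alternate sides of the origin, at distances $0=A_0<A_1<A_2<\cdots$. Suppose by induction that the $j$th swing runs in the upper half-plane from $-A_{j-1}$ to $A_j$, and let the next reversal be at position $z$. The next swing cannot meet the reflected $j$th swing, so $z<-A_j$ or $z>A_{j-1}$.

In the second case, the following swing starts under the $j$th swing and must stay under it. Repeating this argument traps all later motion over $[z,A_j]\subset(-\pi,\pi)$, which prevents convergence to a target. Hence $z<-A_j$, proving the claim. Since reversals alternate sides and $\gamma$ converges to a target, $N$ is finite.

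**Winding.** Let $N\ge3$. For $1\le j\le N$, let $\alpha_j$ be the $j$th swing of $\gamma$ or $-\gamma$, whichever lies in the upper half-plane. It runs from $-A_{j-1}$ to $A_j$. In the open upper half-plane, let $C_0$ be the region under $\alpha_1$, and let $C_j$ be the region between $\alpha_j$ and $\alpha_{j+1}$. Define *gates* $G_j=(A_j,A_{j+1})\times\{0\}$ for $0\le j<N$.

The walls $\pm\alpha_j$ bound two corridors, namely
$$C_0,\ G_0,\ -C_1,\ -G_1,\ C_2,\ G_2,\ \dots$$
and its reflection. A path avoiding the walls can leave a corridor only through its gate of index $N-1$. A continuous clockwise angle on a corridor is constant on each gate and increases by $\pi$ from one gate to the next.

By (B1), $\gamma$ lies in the tree $M$ exactly during an initial time interval. It therefore follows one arm of $\Gamma$ up to some time $t^*\ge0$ and never meets $\Gamma$ again. Meanwhile $-\gamma$ follows the other arm. Beyond $\gamma(t^*)$, the first arm is unbounded and avoids all walls. There are three cases.

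- If $t^*<t_1$, the arm enters a corridor before gate $1$. It turns by $(N-2)\pi$ between gates $1$ and $N-1$.
- If $t_j\le t^*<t_{j+1}$ with $1\le j\le N-2$, the arm turns by $(j-1)\pi$ between $\gamma(t_1)$ and $\gamma(t_j)$. It then enters a corridor whose gate of index $j-1$ or $j$ has the same continued angle as $\gamma(t_j)$. Reaching the exit adds at least $(N-1-j)\pi$.
- If $t^*\ge t_{N-1}$, the arm contains $\gamma([t_1,t_{N-1}])$, which turns by $(N-2)\pi$.

Reflection gives the same conclusion for the other arm.

**Bounded torque.** Before leaving the strip $0<\theta<2\pi$, or converging to a target within it, the pendulum travels an angular distance of at most $\pi(2N+1)$. Its energy rises by at least $2a$, while $\dot E\le\bar u|v|$. This proves (i).

**Expensive control.** Put $w=u-2\beta v$. Then
$$\ddot\theta=a\sin\theta+\beta\dot\theta+w,\qquad u^2=w^2+4\beta\dot E.$$
The cost from $x_{\rm B}$ is consequently $8a\beta r+\int(rw^2+\ell)$.

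By (3), the test trajectory (A5) is feasible for $\kappa>\beta$ close to $\beta$. Along it,
$$\int w^2=2a(\kappa-\beta)^2/\kappa\le2a(\kappa-\beta).$$
So there are trajectories from $x_{\rm B}$, independent of $r$, with $\int\ell<\infty$ and with $\int w^2$ arbitrarily small. Comparison with them shows that optimal trajectories satisfy $\|w\|_{L^2}\to0$ as $r\to\infty$.

Take any sequence of optimal trajectories with $r\to\infty$. Extend each to negative times by $x_{\rm B}$, and shift time so that $E$ first reaches $0$ at $t=0$. A subsequence converges locally uniformly on $(-\infty,0]$ to a solution of $\ddot\theta=a\sin\theta+\beta\dot\theta$ with $E(0)=0$.

If $\beta=0$, this solution is a periodic oscillation. If $0<\beta<2\sqrt a$, it spirals into $x_{\rm B}$ in backward time. In both cases its velocity changes sign infinitely often. Hence $N\to\infty$ along the subsequence, and (ii) follows. ∎

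## Appendix D. Proof of Theorem 4

We attach a locally constant integer to optimal swing-ups, find weights at which it takes two values, and examine the nearby costates. A subscript $r$ displays the dependence on the weight.

**A change in the number of swings.** For $r\le r'$ we have $J_r^*\le J_{r'}^*\le(r'/r)J_r^*$, so $J_r^*(x)$ is jointly continuous. The data in (A7) depend continuously on $r$. Thus $(r,x)\mapsto P_r(x)$ is locally bounded with closed graph.

For $p\in P_r(x_{\rm B})$, let $\nu(r,p)$ count the times $t>0$ at which the corresponding trajectory has $\theta\equiv\pi\pmod{2\pi}$. By (A3), these times lie in a bounded interval, locally uniformly in $r$. Each crossing is transversal, because the trajectory cannot return to $x_{\rm B}$ on the cylinder. Also $\ddot\theta(0)\ne0$, and $\theta$ depends continuously on $(r,p)$ in $C^2$ on bounded intervals. Hence $\nu$ is finite and locally constant.

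The sets
$$R_n=\{r:\nu(r,p)=n\text{ for some }p\in P_r(x_{\rm B})\}$$
therefore form a locally finite closed cover of $(0,\infty)$. If they were pairwise disjoint on a half-line, connectedness would make $\nu$ constant there. But Appendix C gives $\nu\ge N-1\to\infty$. So there are arbitrarily large $r$ for which $\nu(r,\cdot)$ is not constant. Fix one.

**Four groups of costates.** The equation $H(x_{\rm B},p)=0$ reads
$$4q_1+\min_{|u|\le\bar u}(ru^2+p_2u)=0.$$
Its solutions form two lines $p_2=\pm\rho$, with $\rho>0$. Reflection sends $p$ to $-p$ and preserves $\nu$, so the part of $P_r(x_{\rm B})$ on the upper line is disconnected. Split it at a gap into nonempty compact sets, $K_1$ on the left and $K_2$ on the right. Put $K_3=-K_1$ and $K_4=-K_2$.

For large $\mu$, consider the cyclically ordered directions
$$d_1=(1,-\mu),\quad d_2=(-1,-\mu),\quad d_3=(-1,\mu),\quad d_4=(1,\mu).$$
There are disjoint open sets $W_i\supset K_i$ such that
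$$p\cdot d_i<p'\cdot d_i\qquad(p\in W_i,\ p'\in W_j,\ j\ne i). \tag{D1}$$
Moreover, for $d$ between $d_i$ and $d_{i+1}$, with indices modulo $4$, all minimizers of $p\cdot d$ over $P_r(x_{\rm B})$ lie in $K_i\cup K_{i+1}$.

**Counting edges.** For any weight and nearby states $y,y'$, adding (A4) at the two states gives
$$(p'-p)\cdot(y'-y)\le2C|y'-y|^2\qquad(p\in P(y),\ p'\in P(y')). \tag{D2}$$
Thus, as $y'\to y$ with limiting direction $d$, the costates at $y'$ accumulate only at minimizers of $p\cdot d$ over $P(y)$.

Suppose $P(y)$ lies in $\bigcup W_i$ and meets $n\ge2$ of the $W_i$. On a small circle about $y$, the sets $\{y':P(y')\subset W_i\}$ are open and disjoint. At least $n$ of them are nonempty, by (D1) and (D2). Their complement in the circle therefore has at least $n$ points. At each of these, $P$ meets two of the $W_i$, so the point lies in $\Sigma$. Hence $y$ has degree at least $n$ in $\overline\Sigma$. Taking $y=x_{\rm B}$ proves (i).

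**Persistence.** Take a small closed disc $D$ about $x_{\rm B}$, and let $y_i$ be its boundary point in direction $d_i$. We may assume that $P_r\subset\bigcup W_i$ on $D$. By (D2), we may also assume that $P_r\subset W_i\cup W_{i+1}$ on the closed boundary arc from $y_i$ to $y_{i+1}$. These inclusions persist for all $r'$ near $r$.

The sets $Z_i=\{y\in D:P_{r'}(y)\cap W_i\ne\emptyset\}$ are closed and cover $D$. Regard $D$ as a triangle with vertices $y_1,y_2,y_3$, and assign to them the sets $Z_1$, $Z_2$ and $Z_3\cup Z_4$. Each vertex lies in its own set, and each side is covered by the sets of its endpoints. By the Knaster–Kuratowski–Mazurkiewicz lemma, the three sets have a common point $y$.

This point has degree at least three and at least three optimal trajectories. Two of them share a target, by Theorem 2(i). By (D1), costates from three different $W_i$ are not collinear, and by (A4) they are supergradients of $J^*_{r'}$ at $y$. The supergradients of a minimum of two $C^1$ functions lie on a segment. This proves (ii). ∎

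## Appendix E. Proof of Theorem 5

The converse follows from Theorem 1 and the identity $H=0$ on $P(x)$. We prove the two bounds in turn.

For a locally semiconcave function, limits of gradients are supergradients, and the directional derivative in direction $d$ is the minimum of $p\cdot d$ over these limits. The gradient is also continuous relative to its domain (Cannarsa and Sinestrari, 2004, Section 3.3). Thus (4) holds at every $x$ for every limiting gradient $p$.

**Upper bound.** Along an optimal trajectory, the right derivative of $J$ equals $p\cdot f$ for some limiting gradient, and $p\cdot f\ge H-c\ge-(1+\epsilon)c$. Integrating up to the target gives $J\le(1+\epsilon)J^*$.

**Lower bound.** Fix $x_0$, a horizon $T$, and a step $h=T/n$. At each sampled state $x_i$, choose a limiting gradient $p$ and hold the control minimizing $H(x_i,p)$ for time $h$. At $x_i$ we have $p\cdot f\le-(1-\epsilon)c$. While $x_i$ lies in a compact set $K$, semiconcavity gives
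$$J(x_{i+1})\le J(x_i)-(1-\epsilon)\int_{ih}^{(i+1)h}c+C_Kh^2.$$
Choose $K$ to contain all states reachable within time $T$ with $(1-\epsilon)r\int u^2\le J(x_0)+1$. For small $h$, summation and $J\ge0$ show inductively that all $x_i$ lie in $K$, and that
$$(1-\epsilon)\int_0^Tc\le J(x_0)+C_KTh.$$
Let $T\to\infty$, choosing $h$ so that $C_KTh\to0$. The weak compactness argument of A.1 gives a control of total cost at most $J(x_0)/(1-\epsilon)$. ∎
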